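# The complexity of vector equilibrium problems with essentially quasimonotone bifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract** Kassay and Miholca showed that $K$-essential quasimonotonicity can replace $K$-monotonicity in the existence theory of weak vector equilibrium problems. We determine the cost of this replacement when a solution has to be computed. The bifunctions considered are Lipschitz on a compact convex subset of $\mathbb R^n$, vanish on the diagonal, and are $K$-convex in the second argument. Their values lie in $\mathbb R^m$, ordered by a fixed closed convex pointed cone with nonempty interior. For $m=2$, an $\varepsilon$-solution can be found with $O(n\log^2(1/\varepsilon))$ queries. For $m\ge3$, $O(n\,\varepsilon^{-3(m-2)/2}\log(1/\varepsilon))$ queries suffice. The exponent $3(m-2)/2$ is optimal, even for randomized algorithms and in dimension polylogarithmic in $1/\varepsilon$. For variational inequalities of this class on a cube, with the componentwise order, two criteria can be handled in polynomial time, whereas three criteria are PPAD-hard already with four variables.

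**Keywords** Vector equilibrium problem · Essentially quasimonotone bifunction · Vector variational inequality · Oracle complexity · Brouwer degree · PPAD

## 1 Introduction

Let $A\subset\mathbb R^n$ be compact and convex, and let $K\subset\mathbb R^m$ be a closed convex pointed cone with nonempty interior. For a bifunction $f:A\times A\to\mathbb R^m$, the *weak vector equilibrium problem* asks for $x\in A$ with

$$\text{(VEP)}\qquad f(x,y)\notin-\operatorname{int}K\quad\text{for all }y\in A.$$

We call $m$ the number of criteria. When $f(x,y)$ is linear in $y-x$, (VEP) is a *vector variational inequality*.

Blum and Oettli [2] proved solvability of the scalar problem for sums $f=g+h$ with $g$ monotone, and Kazmi [11] considered a vector version. Kassay and Miholca [9] found that $g$ need only be *$K$-essentially quasimonotone*, which means that

$$\sum_i\lambda_i\,g\Big(x_i,\sum_j\lambda_jx_j\Big)\notin\operatorname{int}K$$

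for all convex combinations of points of $A$. The scalar form of this condition appears in [8]. Further existence results for sums can be found in [10,12].

Monotonicity also makes problems tractable. Monotone Lipschitz variational inequalities can be solved to accuracy $\varepsilon$ in time polynomial in $n$ and $\log(1/\varepsilon)$; see [13]. Anagnostides, Farina, Sandholm and Zhang [1] extended this to operators having a Minty solution, and Soleymani, Farina and Jaillet [15] treated set-valued operators. These methods apply to a $K$-monotone vector variational inequality through any fixed scalarization. Essential quasimonotonicity, however, does not indicate which scalarization to use, and none of them need be monotone (Example 1 below).

This leads to the following question. *Are $K$-essentially quasimonotone problems as easy to solve as $K$-monotone ones?* An unrestricted summand $h$ already encodes Brouwer's fixed point problem, so we impose the condition on $f$ itself. This includes the sums $g+h$ of [9] in which $h$ is $K$-monotone. We know of no earlier complexity bounds for this class.

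For Lipschitz bifunctions that vanish on the diagonal and are $K$-convex in the second argument, the answer depends on $m$. With two criteria, the number of queries remains polynomial in $n$ and $\log(1/\varepsilon)$. Each further criterion costs a factor $\varepsilon^{-3/2}$: among bounds that are polynomial in $n$, the optimal exponent of $1/\varepsilon$ is exactly $3(m-2)/2$, whatever the shape of the cone.

Section 2 describes the model and collects the tools. Section 3 proves the upper and lower bounds on the number of queries. Section 4 turns to running time, for variational inequalities with two and three criteria.

## 2 Preliminaries

We fix $m\ge2$, the cone $K$ and a vector $e\in\operatorname{int}K$, and put $k:=m-1$. Implied constants may depend on these data. The Euclidean norm is denoted by $|\cdot|$.

The linear functionals that are nonnegative on $K$ and equal to $1$ at $e$ form a compact convex set of dimension $k$. We parametrize this set affinely by a convex body $\Theta\subset\mathbb R^k$, chosen so that, for some integer $R$,

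$$[-1,2]^k\subset\Theta\subset\{\theta:|\theta|\le R\}.$$

The points of $\Theta$ are called *weights*. The value at $v\in\mathbb R^m$ of the functional with weight $\theta$ is written

$$v_\theta=v_0+\langle\theta,v'\rangle .$$

Here $v\mapsto(v_0,v')\in\mathbb R\times\mathbb R^k$ is a linear isomorphism. We have $v\in K$ iff $v_\theta\ge0$ for all $\theta\in\Theta$, and $v\in\operatorname{int}K$ iff all these inequalities are strict.

We equip $\mathbb R^m$ with the norm $\|v\|:=\max_{\theta\in\Theta}|v_\theta|$, so that $|v'|\le\|v\|$. For $K=\mathbb R^m_+$ and $e=(1,\dots,1)$ this is the maximum norm. A function $F$ is *$K$-convex* iff $F_\theta$ is convex for every weight $\theta$.

By a *measure* we mean a finitely supported probability measure $\mu$ on $A$. Its barycenter is denoted by $z_\mu$, and we set

$$\Phi(\mu):=\int f(x,z_\mu)\,d\mu(x).$$

Thus $f$ is $K$-essentially quasimonotone iff $\Phi(\mu)\notin\operatorname{int}K$ for every measure $\mu$.

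If $h$ is $K$-monotone and $K$-convex in the second argument, then $\int h(x,z_\mu)\,d\mu\in-K$; see the proof of [9, Proposition 1]. Adding such an $h$ therefore preserves $K$-essential quasimonotonicity.

**Definition 1** Let $A\subset\mathbb R^n$ be a nonempty compact convex set of diameter at most $1$. The class $\mathcal F(A)$ consists of the bifunctions $f:A\times A\to\mathbb R^m$ such that

(i) $f(x,x)=0$ and $f(x,\cdot)$ is $K$-convex for all $x\in A$;

(ii) $f$ is $K$-essentially quasimonotone;

(iii) $f$ is $1$-Lipschitz in each argument.

Other diameters and Lipschitz constants reduce to these by scaling. By [9, Theorem 1], (VEP) is solvable for every $f\in\mathcal F(A)$.

**Definition 2** A point $x\in A$ is an *$\varepsilon$-solution* iff $f(x,y)+\varepsilon e\notin-\operatorname{int}K$ for all $y\in A$.

Since $f_\theta(x,y)$ is affine in $\theta$ and convex and continuous in $y$, the minimax theorem shows that $x$ is an $\varepsilon$-solution iff some $\theta\in\Theta$ satisfies

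$$f_\theta(x,y)\ge-\varepsilon\quad\text{for all }y\in A.$$

We then say that $x$ is an $\varepsilon$-solution *with weight $\theta$*.

An algorithm knows $A$, $K$, $e$ and $\varepsilon$. A *query* at $x\in A$ returns the function $f(x,\cdot)$. For a variational inequality this is one evaluation of the operator. Until Section 4, only queries are counted.

Every family of operators $T_\theta:A\to\mathbb R^n$ that is affine in $\theta$ determines a vector variational inequality through

$$f_\theta(x,y)=\langle T_\theta(x),y-x\rangle.\tag{1}$$

**Lemma 1** *Suppose that for every $z\in A$ there is a weight $\theta$ such that $\langle T_\theta(x)-T_\theta(z),x-z\rangle\ge0$ for all $x\in A$. Then the bifunction (1) is $K$-essentially quasimonotone.*

*Proof* Take the weight belonging to $z=z_\mu$. Since $\int(x-z)\,d\mu=0$,

$$\Phi(\mu)_\theta=-\int\langle T_\theta(x)-T_\theta(z),x-z\rangle\,d\mu(x)\le0.\qquad\square$$

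**Example 1** Let $K=\mathbb R^2_+$. On $[0,1]^2$ consider the two operators $(u,\,w+u\sin4w)$ and $(u,\,w+(u-1)\sin4w)$. Their convex combinations are $(u,\,w+(u-t)\sin4w)$ with $t\in[0,1]$. At $z=(\bar u,\bar w)$ choose $t=\bar u$. The inner product in Lemma 1 becomes

$$(u-\bar u)^2+(w-\bar w)^2+(u-\bar u)(w-\bar w)\sin4w\ge0,$$

so the problem is $K$-essentially quasimonotone. Yet no convex combination is monotone, because $1+4(u-t)\cos4w$ takes negative values for every $t$.

Our hard instances are built from discrete fixed point problems. In every dimension $d$, let $\pi$ denote the projection onto $[0,1]^d$.

**Definition 3** A map $G:\mathbb R^d\to\mathbb R^d$ is *inward* iff $|G(t)|\le1$ and $\langle G(t),\pi(t)-t\rangle\ge0$ for all $t$.

Let $\varphi:\{0,\dots,M\}^d\to\mathbb R^d$ satisfy $|\varphi|\le1$ and, for each coordinate $l$,

$$\varphi_l(v)\ge0\ \text{ if }v_l=0,\qquad\varphi_l(v)\le0\ \text{ if }v_l=M.\tag{2}$$

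Let $G_\varphi(t)$ be the value at $M\pi(t)$ of the multilinear interpolation of $\varphi$. This map is inward, and for fixed $d$ it is $O(M)$-Lipschitz. One value of $G_\varphi$ is determined by $2^d$ values of $\varphi$.

We call $\varphi$ a *Brouwer function* if, in addition, each value is zero or a signed coordinate vector, and no grid cell has two vertices with opposite nonzero values. In a cell without a zero vertex, the interpolation then has $\ell_1$-norm $1$. Consequently,

$$|G_\varphi(t)|<d^{-1/2}\ \Longrightarrow\ \varphi\text{ vanishes at a vertex of any cell containing }M\pi(t).\tag{3}$$

Every Brouwer function has a zero. The cost of finding one was determined by Chen and Teng.

**Lemma 2** ([5], Theorem 2.2) *For fixed $d\ge2$, every randomized algorithm that finds a zero of each Brouwer function on $\{0,\dots,M\}^d$ needs $\Omega(M^{d-1})$ expected evaluations in the worst case.*

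## 3 Main results

We begin with two lemmas for the upper bound. The first is a version for bifunctions of the alternative in [1, Theorem 1.7]. The idea of cutting at a slightly displaced point is taken from that paper.

**Lemma 3** *Let $A$ be as in Definition 1 and let $0<\delta\le1/2$. Suppose that $F:A\times A\to\mathbb R$ vanishes on the diagonal, is convex in the second argument, and is $2$-Lipschitz in each argument. Put $\gamma:=\delta^2/16$. With $O(n\log(1/\delta))$ queries one can find either*

(a) *a point $x\in A$ with $F(x,y)\ge-\delta$ for all $y\in A$, or*

(b) *a measure $\mu$, supported on queried points, with $\int F(x,y)\,d\mu(x)\ge\gamma$ for all $y\in A$.*

*Proof* Passing to the affine hull, we may assume that $A$ has positive volume. Suppose that $x_1,\dots,x_i$ have been constructed, where $i\ge0$, and set

$$A_i:=\{y\in A:F(x_j,y)\le2\gamma\text{ for all }j\le i\}.$$

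If $i\ge1$ and $\max_jF(x_j,y)>\gamma$ for every $y\in A$, the minimax theorem gives (b). Otherwise some $y^*\in A$ satisfies $F(x_j,y^*)\le\gamma$ for all $j\le i$. Then $A_i$ contains $y^*+\frac\gamma2(A-y^*)$, whence

$$\operatorname{vol}A_i\ge(\gamma/2)^n\operatorname{vol}A.\tag{4}$$

Query the centroid $z$ of $A_i$. If it satisfies (a), stop. If not, choose $y$ with $F(z,y)<-\delta$, put $t:=\delta/4$, and query $x_{i+1}:=(1-t)z+ty$. The Lipschitz condition gives $F(x_{i+1},y)<-\delta/2$. By convexity,

$$0=F(x_{i+1},x_{i+1})\le(1-t)F(x_{i+1},z)+tF(x_{i+1},y).$$

Hence $F(x_{i+1},z)>t\delta/2=2\gamma$, so the convex set $A_{i+1}$ misses the centroid of $A_i$.

By Grünbaum's theorem [6], a half-space bounded by a hyperplane through the centroid of a convex body contains at most $2/3$ of its volume. Thus $\operatorname{vol}A_{i+1}\le\frac23\operatorname{vol}A_i$. In view of (4), the process ends after $O(n\log(1/\gamma))$ steps. $\square$

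Now let $f\in\mathcal F(A)$, fix $a\in A$, and consider the Tikhonov regularizations

$$F_\theta(x,y):=f_\theta(x,y)+\delta\langle x-a,y-x\rangle,\qquad\theta\in\Theta.$$

A measure satisfying (b) for $F_\theta$ will be called a *certificate for $\theta$*. The next lemma says how far apart weights may be if their certificates are to be mixed. It is the source of the exponent $3/2$.

**Lemma 4** *Let $\delta,\gamma>0$ be arbitrary and put $\eta:=\sqrt{\delta\gamma}$. Let $\theta\in\Theta$, and let $\mu=\sum_j\lambda_j\mu_j$ be a convex combination of certificates $\mu_j$ for weights $\theta_j$ with $|\theta_j-\theta|\le\eta$. Then $\Phi(\mu)_\theta>0$.*

*Proof* Put $z:=z_\mu$. We have $\int\langle x-a,z-x\rangle\,d\mu=-\int|x-z|^2\,d\mu$. Averaging the certificate inequalities at $y=z$ therefore gives

$$\sum_j\lambda_j\int f_{\theta_j}(x,z)\,d\mu_j(x)\ge\gamma+\delta\int|x-z|^2\,d\mu(x).$$

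Moreover, $|f_\theta(x,z)-f_{\theta_j}(x,z)|\le\eta\|f(x,z)\|\le\eta|x-z|$. It follows that

$$\Phi(\mu)_\theta\ge\gamma+\int\big(\delta|x-z|^2-\eta|x-z|\big)\,d\mu(x)\ge\gamma-\frac{\eta^2}{4\delta}>0.\qquad\square$$

We search for a suitable weight by bisection guided by the Brouwer degree, in the manner of the fixed point algorithms of [3,7].

**Theorem 1** *Let $A\subset\mathbb R^n$ be as in Definition 1 and let $0<\varepsilon\le1/2$. There is a deterministic algorithm that finds an $\varepsilon$-solution for every $f\in\mathcal F(A)$ with*

$$O\big(n\log^2(1/\varepsilon)\big)\ \text{ queries if }m=2,\qquad O\big(n\,\varepsilon^{-3(m-2)/2}\log(1/\varepsilon)\big)\ \text{ queries if }m\ge3.$$

*Proof* Put $\delta:=\varepsilon/2$, $\gamma:=\delta^2/16$ and $\eta:=\delta^{3/2}/4$. Every $F_\theta$ satisfies the assumptions of Lemma 3. Since $|F_\theta-f_\theta|\le\delta$, outcome (a) is an $\varepsilon$-solution.

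Divide $Q:=[-R-2,R+2]^k$ into $N^k$ equal cubical cells of diameter at most $\eta$, where $N=O(\varepsilon^{-3/2})$ is a power of two. Let $P$ be the projection onto $\Theta$. To *process* a grid vertex $v$ is to apply Lemma 3 to $F_{P(v)}$. The algorithm stops as soon as (a) occurs. Suppose that it never does, so that every processed vertex $v$ receives a certificate $\mu_v$.

Let $t\in Q$ be such that all vertices of the smallest grid face containing $t$ have been processed. Define $\mu(t)$ by multilinear interpolation of their certificates, and form the normal map (cf. [14])

$$V(t):=\Phi(\mu(t))'+t-P(t).$$

This map is continuous on its domain and can be evaluated without further queries.

We claim that $V$ has no zero. Suppose that $V(t)=0$, and write $\theta:=P(t)$ and $\Phi:=\Phi(\mu(t))$. Since $P$ is nonexpansive, Lemma 4 gives $\Phi_\theta>0$. The vector $-\Phi'=t-P(t)$ is an outer normal to $\Theta$ at $\theta$. Hence

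$$\Phi_{\bar\theta}=\Phi_\theta+\langle\bar\theta-\theta,\Phi'\rangle\ge\Phi_\theta>0\quad\text{for all }\bar\theta\in\Theta.$$

Thus $\Phi\in\operatorname{int}K$, contrary to $K$-essential quasimonotonicity.

Consequently, if all boundary vertices of a grid box have been processed, the boundary values of $V$ determine a Brouwer degree for that box. Start by processing the vertices on $\partial Q$. There $|t-P(t)|\ge2>|\Phi(\mu(t))'|$ and $|t|>|P(t)|$. Linear homotopies therefore join $V$ to $t-P(t)$, and $t-P(t)$ to the identity, without boundary zeros. So $Q$ has degree $1$.

Bisect the current box, process the vertices on the cut, and keep a half of nonzero degree. Such a half exists by additivity of the degree. Repeat this, using the coordinate directions cyclically. We arrive at a single cell of nonzero degree, all of whose vertices have been processed. Then $V$ is defined on the whole cell and has a zero in it, a contradiction.

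Hence (a) occurs during the search. The number of processed vertices is

$$O\big(N^{k-1}+(N/2)^{k-1}+\dots+1\big).$$

This is $O(\log N)$ for $k=1$ and $O(N^{k-1})$ for $k\ge2$. Each vertex costs $O(n\log(1/\varepsilon))$ queries. $\square$

**Remark 1** If $f$ is $K$-monotone, then $\Phi(\mu)\in-K$ for all $\mu$, so by Lemma 4 no certificate exists. A single application of Lemma 3 then suffices, for every $m$.

We now show that the exponent in Theorem 1 cannot be lowered. We shall use the following observation twice. Suppose that a set contains $w$ and the closed ball of radius $1/2$ about $w_0$, and let $b>0$. Then

$$b\langle w-w_0,\bar w-w\rangle\ge-\varepsilon\ \text{ for all }\bar w\text{ in the set}\quad\Longrightarrow\quad b|w-w_0|\le2\varepsilon.\tag{5}$$

For $w\ne w_0$, this follows by taking $\bar w=w_0-(w-w_0)/(2|w-w_0|)$.

The next lemma develops Example 1. At a point with first component $x$, the weight required by Lemma 1 will be $\xi(x)$. A solution whose weight differs enough from $\xi(x)$, in a prescribed direction, has to solve an additional fixed point problem.

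**Lemma 5** *Let $d\ge1$, $0<\beta\le1$ and $\varepsilon>0$. Put $b:=\beta^3/(8d)$ and $\rho:=16\varepsilon/\beta^3$, and assume that $4R\rho\le b$. Let $H$ be an inward map on $\mathbb R^d$. Let $S_\theta$ be operators on a compact convex set $B$, affine in $\theta$. Let $\xi:B\to\Theta$ and $\Gamma:B\to\mathbb R^k$ satisfy $|\Gamma|\le1$ and*

$$\langle S_\theta(x)-S_\theta(\bar x),x-\bar x\rangle\ge\frac{\rho^2}{4b}|\xi(x)-\xi(\bar x)|^2\qquad(x,\bar x\in B,\ \theta\in\Theta).\tag{6}$$

*On $B\times[-1,1]^d$ define*

$$s_\theta(x):=\langle\Gamma(x),\xi(x)-\theta\rangle,\qquad T_\theta(x,w):=\big(S_\theta(x),\ bw-\rho\,s_\theta(x)H(w/\rho)\big).$$

*Then the bifunction (1) is $K$-essentially quasimonotone. Every $\varepsilon$-solution $(x,w)$ with weight $\theta$ satisfies*

$$s_\theta(x)<\beta^2/2\quad\text{or}\quad|H(w/\rho)|<\beta.$$

*Proof* The family $T_\theta$ is affine in $\theta$. Given $\bar z=(\bar x,\bar w)$, choose $\theta=\xi(\bar x)$. Then $s_\theta(\bar x)=0$ and $|s_\theta(x)|\le r:=|\xi(x)-\xi(\bar x)|$. For every $z=(x,w)$, (6) yields

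$$\langle T_\theta(z)-T_\theta(\bar z),z-\bar z\rangle\ge\frac{\rho^2r^2}{4b}+b|w-\bar w|^2-\rho r|w-\bar w|\ge0.$$

Lemma 1 proves the first assertion.

Now let $(x,w)$ be an $\varepsilon$-solution with weight $\theta$. Put $s:=s_\theta(x)$ and $h:=H(w/\rho)$; we may assume $h\ne0$. Since $|s|\le2R$, the point $w_0:=\rho sh/b$ has norm at most $1/2$. Varying only the second component and using (5), we obtain $|bw-\rho sh|\le2\varepsilon$.

Because $H$ is inward, $\langle h,w/\rho\rangle\le\langle h,\pi(w/\rho)\rangle\le d|h|$. Therefore

$$\rho s|h|^2\le b\langle w,h\rangle+2\varepsilon|h|\le(b\rho d+2\varepsilon)|h|.$$

Thus $s|h|\le bd+2\varepsilon/\rho=\beta^3/4$, which proves the second assertion. $\square$

Condition (6) limits how quickly $\xi$ can vary. With $S_\theta(u)=u-\theta$, it leaves room only for a grid of mesh about $\varepsilon$. To reach mesh $\varepsilon^{3/2}$, we lengthen the path of solutions by making it wind rapidly as the weight changes. The next lemma does this in small dimension. It uses two standard devices, dyadic decomposition of intervals and nearly orthogonal random vectors. We identify $\mathbb R^2$ with $\mathbb C$.

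**Lemma 6** *Let $0<\varepsilon<1$, $\omega>0$ and $q:=1+\lceil\log_2(2R/\varepsilon)\rceil$. There is a compact convex set $C$ in a Euclidean space of dimension $O(q^5)$, with $|x|=O(q)$ on $C$ and with one complex coordinate $c=c(x)$ satisfying $|c|\le1$ on $C$. There are also linear operators $L_t$, affine in $t\in[-R,R]$ and of norm $O(1)$, such that*

(i) *$\langle L_tx,x\rangle=\varepsilon|c(x)|^2$ for all $x$ in the space;*

(ii) *if $x\in C$ and $\langle L_tx,\bar x-x\rangle\ge-\varepsilon$ for all $\bar x\in C$, then $|c(x)-\exp(i\omega t)|\le8q^2\omega\varepsilon$.*

*Proof* Divide $[-R,R]$ into $2^{q-1}$ equal intervals, with midpoints $t_j$ in increasing order. Every $t\in[-R,R]$ is within $\varepsilon$ of some $t_j$. The index set has fewer than $2^q$ dyadic blocks, and each index belongs to exactly $q$ of them.

Assign to the blocks $I$ unit vectors $\nu_I\in\mathbb R^{64q^5}$ such that $|\langle\nu_I,\nu_J\rangle|\le1/(4q^2)$ for $I\ne J$. Such vectors exist. For independent normalized random sign vectors, Hoeffding's inequality bounds the probability of failure for one pair by $2\exp(-2q)$, and there are fewer than $4^q/2$ pairs. Put $a_j:=\sum_{I\ni j}\nu_I$, so that $|a_j|\le q$.

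Given $t$, partition each of the sets $\{j:t_j\le t\}$ and $\{j:t_j>t\}$ into at most $q$ blocks. Let $y_t$ be the sum of the $\nu_I$ over the first partition minus their sum over the second. Then $|y_t|\le2q$.

The expansion of $\langle y_t,a_j\rangle$ has at most $2q^2$ terms. Exactly one of them pairs a block with itself. It equals $1$ if $t_j\le t$ and $-1$ otherwise. The remaining terms have total absolute value at most $1/2$. Hence

$$(t-t_j)\langle y_t,a_j\rangle\ge\tfrac12|t-t_j|\quad\text{for all }j.\tag{7}$$

Define

$$C:=\operatorname{co}\big\{(a_j,\ t_ja_j,\ \exp(i\omega t_j))\big\}_j\times\{y:|y|\le2q\},$$

$$L_t(p,r,c,y):=(ty,\ -y,\ \varepsilon c,\ r-tp).$$

The size bounds and (i) are immediate.

For (ii), let $x=(p,r,c,y)$, and let $\lambda_j$ be convex coefficients representing $(p,r,c)$. Choose $l$ with $|t-t_l|\le\varepsilon$, and test with $\bar x=(a_l,t_la_l,\exp(i\omega t_l),y_t)$. By (i), this gives

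$$\langle y_t,tp-r\rangle\le\varepsilon+\varepsilon|c|+(t-t_l)\langle y,a_l\rangle\le4q^2\varepsilon.$$

By (7), the left side is at least $\frac12\sum_j\lambda_j|t-t_j|$. Therefore

$$|c-\exp(i\omega t)|\le\omega\sum_j\lambda_j|t-t_j|\le8q^2\omega\varepsilon.\qquad\square$$

**Theorem 2** *Let $m\ge3$ and $\alpha>0$. For every sufficiently small $\varepsilon$ there is a compact convex set $A\subset\mathbb R^n$ of diameter at most $1$, with $n=O(\log^5(1/\varepsilon))$, having the following property. Every randomized algorithm that finds an $\varepsilon$-solution with probability at least $2/3$ for each $f\in\mathcal F(A)$ needs at least*

$$\varepsilon^{-3(m-2)/2+\alpha}$$

*queries in the worst case. This remains true if only the vector variational inequalities in $\mathcal F(A)$ are admitted.*

*Proof* We first build unnormalized instances and rescale them at the end. Fix $0<\kappa<1$ and an integer $d\ge k$ with $\kappa(d-1)\ge3(k-1)/2$. Implied constants may depend on $\kappa$ and $d$, and $\varepsilon$ is always taken sufficiently small. Let $\beta:=d^{-1/2}$, let $b,\rho,q$ be as in Lemmas 5 and 6, and put

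$$\omega:=\varepsilon^{-1}q^{-3},\qquad M:=\lfloor\varepsilon^{-3/2}q^{-4}\rfloor,\qquad M':=\lceil\varepsilon^{-\kappa}\rceil.$$

Then $1\le\omega\le M$ and $4R\rho\le b$. Take arbitrary Brouwer functions $\varphi$ on $\{0,\dots,M\}^k$ and $\psi$ on $\{0,\dots,M'\}^d$. Set $G:=G_\varphi$ and $H:=G_\psi$.

*Step 1: the instance.* Let $B:=[-R-1,R+1]^k\times C^k$. For $x=(u,x_1,\dots,x_k)\in B$ put $c_l:=c(x_l)$, $c:=(c_1,\dots,c_k)$ and

$$S_\theta(x):=(u-\theta,\ L_{\theta_1}x_1,\dots,L_{\theta_k}x_k),$$

where $\theta_1,\dots,\theta_k$ are now the coordinates of $\theta$. Write $\Delta$ for the difference of the values at two points. By Lemma 6(i),

$$\langle\Delta S_\theta,\Delta x\rangle=|\Delta u|^2+\varepsilon|\Delta c|^2.\tag{8}$$

Let $\zeta_l:=c_l\exp(-i\omega u_l)$ and $\sigma:=\max_l|\zeta_l-1|$. Where $\sigma<3/4$, define $\tau\in\mathbb R^k$ by

$$\tau_l:=u_l+\omega^{-1}\operatorname{Arg}\zeta_l,$$

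using the principal argument. Put $\chi:=\min\{1,\max\{0,2-4\sigma\}\}$. Define $\Gamma(x):=\chi\,G(\tau)$ where $\sigma<3/4$, and $\Gamma(x):=0$ elsewhere. Finally, set

$$\xi(x):=\pi(u)+\Gamma(x)\in[-1,2]^k\subset\Theta.$$

*Step 2: verification of (6).* We have $|\Delta\chi|\le4(\omega|\Delta u|+|\Delta c|)$. On the region $\sigma<3/4$, the function $\tau_l$ is continuous, $|c_l|>1/4$, and $\exp(i\omega\tau_l)=c_l/|c_l|$. So $\omega\tau_l$ is locally a branch of $\arg c_l$. In particular, $\tau$ is locally *independent of $u$*, and locally $|\Delta\tau|\le4|\Delta c|/\omega$.

Also, $\Gamma$ vanishes wherever $\sigma\ge1/2$. Since $G$ is $O(M)$-Lipschitz, near every point of $B$ we obtain

$$|\Delta\Gamma|+|\Delta\xi|\le O(\omega)|\Delta u|+O(M/\omega)|\Delta c|.$$

The constants are uniform, so subdividing segments extends this estimate to all pairs of points of $B$. Multiplication by $\rho=O(\varepsilon)$ gives

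$$\rho\big(|\Delta\Gamma|+|\Delta\xi|\big)\le O(1/q)\big(|\Delta u|+\sqrt\varepsilon\,|\Delta c|\big).\tag{9}$$

Since $q\to\infty$ as $\varepsilon\to0$, (8) and (9) imply (6).

Lemma 5 now provides operators $T_\theta$ and a $K$-essentially quasimonotone bifunction $f$ on $A_0:=B\times[-1,1]^d$. The set $A_0$ does not depend on $\varphi$ or $\psi$. A query to $f$ can be answered with $2^k+2^d$ evaluations of these two functions.

*Step 3: the solutions.* Let $(x,w)$ be an $\varepsilon$-solution with weight $\theta$. Varying one factor of $A_0$ at a time, we get from (5) and Lemma 6(ii)

$$|u-\theta|\le2\varepsilon,\qquad|c_l-\exp(i\omega\theta_l)|\le8q^2\omega\varepsilon.$$

Hence $\sigma\le(8q^2+2)\omega\varepsilon\le1/4$. Thus $\Gamma(x)=G(\tau)$, and $|\tau-u|=O(1/\omega)$. Since $G$ is inward,

$$\begin{aligned}s_\theta(x)&=|G(\tau)|^2+\langle G(\tau),\pi(\tau)-\tau\rangle+\langle G(\tau),\pi(u)-\pi(\tau)+\tau-\theta\rangle\\&\ge|G(\tau)|^2-2|\tau-u|-2\varepsilon\\&\ge|G(\tau)|^2-\beta^2/2.\end{aligned}$$

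By Lemma 5, either $|G(\tau)|<\beta\le k^{-1/2}$ or $|H(w/\rho)|<\beta=d^{-1/2}$. Both $\tau$ and $w/\rho$ are known from the solution. By (3), another $2^k+2^d$ evaluations reveal a zero of $\varphi$ or a zero of $\psi$.

*Step 4: counting queries.* Suppose that an algorithm solves each of these instances with probability at least $2/3$, using at most $N$ queries. Then $O(N+1)$ evaluations find a zero of $\varphi$ or of $\psi$ with that probability. Let $p(\varphi,\psi)$ be the probability that a zero of $\varphi$ is found.

There are finitely many pairs $(\varphi,\psi)$. By the minimax theorem, one of the following holds.

- Some distribution of $\psi$ gives $\mathbb E\,p\ge1/3$ for every $\varphi$. Sampling $\psi$ from it, we find a zero of any given $\varphi$ with probability at least $1/3$.
- Some distribution of $\varphi$ gives $\mathbb E\,p\le1/3$ for every $\psi$. Sampling $\varphi$ from it, we find a zero of any given $\psi$ with probability at least $1/3$.

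In either case, repetition until success costs $O(N+1)$ expected evaluations. Lemma 2 and the choice of $d$ yield

$$N+1=\Omega\big(\min\{M^{k-1},(M')^{d-1}\}\big)=\Omega\big(\varepsilon^{-3(m-2)/2}q^{-4(m-2)}\big).\tag{10}$$

*Step 5: normalization.* The set $A_0$ has diameter $D=O(q)$ and lies in dimension $O(q^5)$. By (9), the function $\rho s_\theta$ is $O(1)$-Lipschitz, and it is bounded by $2R\rho$. The map $w\mapsto H(w/\rho)$ is $O(M'/\rho)$-Lipschitz. So $T_\theta$ is $O(M')$-Lipschitz and bounded by $O(q)$, uniformly in $\theta$, $\varphi$ and $\psi$. It follows that $f$ is $O(qM')$-Lipschitz in each argument.

Put $A:=A_0/D$ and $\tilde f(x,y):=\varepsilon^{2\kappa}f(Dx,Dy)$. Since $\varepsilon^{2\kappa}q^2M'\to0$, we have $\tilde f\in\mathcal F(A)$. With $\tilde\varepsilon:=\varepsilon^{1+2\kappa}$, the $\tilde\varepsilon$-solutions for $\tilde f$ correspond to the $\varepsilon$-solutions for $f$.

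Up to logarithmic factors, the bound (10) equals $\tilde\varepsilon^{-3(m-2)/(2+4\kappa)}$. Choosing $\kappa$ small enough in terms of $\alpha$ proves the theorem, with $\tilde\varepsilon$ in the role of $\varepsilon$. $\square$

Since the dimension in Theorem 2 is polylogarithmic, the two theorems together identify the exponent.

**Corollary 1** *Let $m\ge2$. Consider the numbers $p\ge0$ for which $\operatorname{poly}(n)\,\varepsilon^{-p}$ queries suffice to find an $\varepsilon$-solution, for all $A\subset\mathbb R^n$ as in Definition 1, all $f\in\mathcal F(A)$ and all $0<\varepsilon\le1/2$. Their infimum is $3(m-2)/2$, both for deterministic and for randomized algorithms.*

**Remark 2** The dimension in Theorem 2 grows, although slowly, as $\varepsilon$ decreases. We do not determine the optimal exponent for a fixed $n$.

## 4 The case of two and three criteria

The difference between $m=2$ and $m=3$ persists when running time is counted. In this section $K=\mathbb R^m_+$, $e=(1,\dots,1)$, $A=[-1,1]^n$, and

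$$f(x,y)=\big(\langle T^1(x),y-x\rangle,\dots,\langle T^m(x),y-x\rangle\big).$$

The input consists of procedures evaluating the $T^j$ exactly at rational points in polynomial time, a bound $L\ge1$ on their norms and Lipschitz constants, and $\varepsilon\in(0,1/2]$. Numbers are written in binary. The validity of $L$ and the $K$-essential quasimonotonicity of $f$ are promised. We use a rational parametrization of the weights, so that $\Theta$ is a rational interval or triangle.

Two known results are needed.

**Lemma 7** ([1], Theorem 1.7) *Let $T$ be a single operator on the cube, with an evaluation procedure and a bound $L$ as above, and let $0<\delta<1$. In polynomial time one can find either a point $x$ with $\langle T(x),y-x\rangle\ge-\delta$ for all $y\in A$, or a measure $\mu$ with $\int\langle T(x),y-x\rangle\,d\mu(x)\ge\gamma$ for all $y\in A$. Here $\gamma=\delta^2/\operatorname{poly}(n,L)$.*

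**Lemma 8** ([4]) *The following problem is PPAD-complete. A Boolean circuit colours $\{0,\dots,M\}^2$ with the colours $0,1,2$, where $M$ is given in binary. The left side has colour $1$, the rest of the bottom side has colour $2$, and the rest of the boundary has colour $0$. Find a cell whose vertices carry all three colours.*

**Theorem 3** *In the setting of this section:*

(i) *for $m=2$, an $\varepsilon$-solution can be found in time polynomial in the input size, that is, in $n$, $\log L$, $\log(1/\varepsilon)$ and the size of the evaluation procedures;*

(ii) *for $m=3$ and $n=4$, finding an $\varepsilon$-solution is PPAD-hard.*

*Proof* (i) Rational scaling factors of polynomial length bring the problem into the form of Definition 1. Each $F_\theta$ is then the bifunction of the operator $T_\theta(x)+\delta(x-a)$ on a scaled cube. Run the algorithm of Theorem 1 with Lemma 7 in place of Lemma 3.

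Lemma 4 holds for any positive $\gamma$, so the proof remains valid with the new value of $\eta=\sqrt{\delta\gamma}$. Since $k=1$, only $O(\log(1/\eta))$ vertices are processed, which is polynomially many. The degree of an interval is determined by the signs of $V$ at its endpoints. These signs are computed exactly, in polynomial time, from the certificates.

(ii) Take a colouring as in Lemma 8. Replace the colours $1,2,0$ by the vectors $(1,0)$, $(0,1)$, $(-\frac12,-\frac12)$, respectively. The resulting function $\varphi$ satisfies (2), so $G:=G_\varphi$ is inward. The segment between any two of the three vectors has distance at least $1/\sqrt{10}$ from the origin. Therefore $|G(t)|<1/4$ implies that a cell containing $M\pi(t)$ carries all three colours.

Apply Lemma 5 with $k=d=2$, $\beta=1/4$, $B=[-R-1,R+1]^2$ and

$$S_\theta(u)=u-\theta,\qquad\Gamma=H=G,\qquad\xi=\pi+G.$$

The map $\xi$ is $O(M)$-Lipschitz. Hence (6), $4R\rho\le b$ and $2\varepsilon\le\beta^2/2$ all hold for $\varepsilon=c_0/M$, where $c_0>0$ is a small rational constant.

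We obtain a $K$-essentially quasimonotone vector variational inequality on a box in $\mathbb R^4$, which a linear change of variables maps onto the cube. Its operators can be evaluated exactly in polynomial time, and $L=O(M)$. Thus the instance has polynomial size and satisfies the promises.

Let $(u,w)$ be an $\varepsilon$-solution with weight $\theta$. By (5), $|u-\theta|\le2\varepsilon$. Since $G$ is inward,

$$s_\theta(u)=|G(u)|^2+\langle G(u),\pi(u)-u\rangle+\langle G(u),u-\theta\rangle\ge|G(u)|^2-\beta^2/2.$$

Lemma 5 gives $|G(u)|<1/4$ or $|G(w/\rho)|<1/4$. In either case we have located a cell with all three colours. $\square$
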